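# Offline Reinforcement Learning from Perturbed Sources That Log Adaptively

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL) with randomly perturbed sources, a target Markov decision process (MDP) is learned from $L$ datasets, each collected in a random MDP whose mean is the target. Existing theory gives every source a fixed behavior policy. We ask what happens when each source chooses its next action from what it has already seen. Suppose that transitions are perturbed by at most $\sigma\le 1/H$ in total variation, where $H$ is the horizon. With fixed policies, having finitely many sources costs $\tilde O(\sigma H^2/\sqrt L)$. With adaptive logging, the minimax cost in large state spaces is, up to logarithms and after a burn-in,
$$\min\big\{\sigma H^2,\ (\sigma^2H^5/L)^{1/3},\ (H^3/L)^{1/2}\big\}.$$
The cube root comes from a selection bias that longer datasets cannot remove. The rate is attained by CapPEVI, which caps the number of samples taken from each source. With $L^{o(1)}$ states, a second algorithm removes the bias by polynomial extrapolation and attains $\sqrt{\sigma H^3/L}$ up to a subpolynomial factor. This rate is also optimal, and it is unattainable once the number of states is any fixed power of $L$.

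## 1 Introduction

Offline datasets often come from several environments that resemble the task of interest. Anonymous (n.d.), in work later published as Shi et al. (2023), model these environments as independent random perturbations of a target MDP. Their HetPEVI algorithm pays for *sample uncertainty* and *source uncertainty*. For perturbations of size $\sigma$, the penalty in their Remark 2 makes the second cost $\tilde O(\sigma H^2/\sqrt L)$.

That analysis assumes that no source reacts to its own data. A hospital, however, drops a treatment after a few bad outcomes, and a recommender system learns while it logs. With one environment, such adaptivity can be handled by martingale arguments. With perturbed environments, the number of samples that a source contributes becomes correlated with its perturbation. We ask how many sources are then needed, and obtain the following results.

- We determine the minimax rate in large state spaces, including its dependence on $H$. For small $\varepsilon$, the number of sources needed rises from $\tilde O(\sigma^2H^4/\varepsilon^2)$ to $\tilde\Theta(\min\{\sigma^2H^5/\varepsilon^3,\ H^3/\varepsilon^2\})$.
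- We show that small state spaces have a different rate, which is attainable with subpolynomially many states and not with polynomially many.
- We show that the original model's independence across state-action pairs is essential. Without it, no number of sources brings the error below order $\sigma H^2$.

For constant $H$, and up to the factors stated in the theorems, the source terms are as follows.

| Logging | Number of states | Source term |
|---|---|---|
| Fixed (earlier work) | any | $\sigma/\sqrt L$ |
| Adaptive | $4\le S=L^{o(1)}$ | $\min\{\sigma,\sqrt{\sigma/L}\}$ |
| Adaptive | $S\ge cL^6$ | $\min\{\sigma,(\sigma^2/L)^{1/3},1/\sqrt L\}$ |

**Related Works.** For fixed behavior policies, Shi et al. (2023) prove a gap of $\tilde O(\sqrt{C^\dagger H^4S/(L^\dagger K)}+\sqrt{H^4/L^\dagger})$ under collective coverage. Jin et al. (2021) and Madhow et al. (2023) allow adaptive collection from a single MDP. Xu et al. (2026) study a robust objective over several sources, and Biswas & Zhu (2026) let the evaluator choose among loggers adaptively. For a single population, Shin et al. (2019) analyze the bias caused by stopping, and Kirichenko & Grünwald (2020) study minimax rates under stopping. Sample sizes that are correlated with a random effect are known in statistics as informative cluster sizes (Hoffman et al., 2001). We know of no earlier derivation of the adaptive rates above. Our lower bound follows Robins & Ritov (1997) in hiding a selection rule in a space too large to learn. Other borrowed techniques are credited where they are used.

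## 2 Problem Formulation

**Preliminaries of RL.** The target is an episodic MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ with $S\ge2$ states, $A$ actions, rewards in $[0,1]$ and initial state $s_1$. Fix a deterministic optimal policy $\pi^*$, with values $V_h^*$ and state distributions $d_h^*$.

### 2.1 The Learning Target and Offline Datasets

The learner outputs a Markov policy $\hat\pi$, evaluated by $\mathrm{Gap}(\hat\pi)=V_1^*(s_1)-V_1^{\hat\pi}(s_1)$. Source $l\in[L]$ has its own transitions $\mathbb P_{h,l}$. To isolate the effect of transitions, we take the rewards to be known and shared.

The *logger* of source $l$ repeatedly names a triple $(s,a,h)$ and receives a fresh draw from $\mathbb P_{h,l}(\cdot|s,a)$, at most $K$ times for each $h$. Every choice is a function of that logger's earlier observations and private randomness. This function is unknown to the learner, and may depend on $l$ and on the distribution of the sources. The model includes the independent tuples of the original paper, as well as $K$ episodes of any online algorithm. Let $N_{h,l}(s,a)$ be the resulting counts.

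### 2.2 The Task–Source Relationship

**Assumption 1 (Perturbation).** *The rows $\mathbb P_{h,l}(\cdot|s,a)$ are independent over $(s,a,h,l)$ and identically distributed over $l$. Each has mean $\mathbb P_h(\cdot|s,a)$ and is almost surely within total variation $\sigma$ of it. The learner knows $\sigma$.*

Taking $\sigma=1$ recovers the original assumption on transitions. Since the counts are now random, we state collective coverage in terms of them, with the clipping of Li et al. (2022) and Shi et al. (2023).

**Assumption 2 (Collective Coverage).** *Let $C^\dagger\ge1$ and $n=K/(C^\dagger S)$. With probability at least $1-\delta$, for every $(s,h)$, at least $L^\dagger$ sources satisfy*
$$N_{h,l}(s,\pi_h^*(s))\ge n_h(s):=n\min\{1,Sd_h^*(s)\}.$$

**Miscellaneous.** Put $\iota=\log(2SAHLK/\delta)$. The symbols $c,\lesssim,\asymp$ refer to absolute positive constants, and a subscript $k$ allows dependence on $k$. When a triple is fixed, we write $P,P_l,N_l$ for its rows and counts, and $X_{l,1},X_{l,2},\dots$ for its draws. We write $Pf$ and $\mathrm{Var}(f)$ for the mean and variance of $f$ under $P$.

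## 3 The CapPEVI Algorithm

**Technical Challenges.** HetPEVI averages the empirical rows of the sources. Under adaptive logging this is inconsistent even when $\sigma=0$. For example, let every source toss a fair coin, stop if the first toss is heads, and otherwise continue for a long time. The average frequency of heads tends to $3/4$. Pooling all draws repairs this example, but weights each source by a count that may be correlated with $P_l$. Using only first draws is unbiased, but discards almost all the data.

We interpolate between the last two choices. Fix a triple, a batch $\mathcal B$ of sources and a cap $m\in[K]$. Let $\hat P^m$ be the empirical distribution of the first $N_l\wedge m$ draws of every $l\in\mathcal B$, pooled together. Their number is $W=\sum_{l\in\mathcal B}(N_l\wedge m)$.

**Penalties to Account for Selection.** For $f:\mathcal S\to[0,H]$, define
$$\Gamma^m(f)=c\left(\sqrt{\frac{\mathrm{Var}_{\hat P^m}(f)\,\iota}{W}}+\frac{H\iota}{W}+Hb(m)\right),\qquad b(m)=\min\{\sigma,\ \sigma^2(m-1)\}.$$
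The last term has a simple meaning. During $m$ draws, a logger notices its perturbation with probability at most $\sigma m$. Acting on that knowledge shifts the mean by at most $\sigma H$.

Set $\mathrm{LCB}_{\mathcal B}(f)=\max_{m\in[K]}\{\hat P^mf-\Gamma^m(f)\}$, or $-\infty$ if the batch has no draws at the triple.

**Algorithm 1 (CapPEVI).**

1. Let $J=\lceil\log_2(2HLK)\rceil$. Assign each source independently to one batch. For $j\in[J]$ and $h\in[H]$, batch $\mathcal B_{j,0}$ has probability $1/(2J)$ and batch $\mathcal B_{j,h}$ has probability $1/(2JH)$.
2. Start with $U=0$ and any deterministic $\hat\pi$.
3. In round $j=1,\dots,J$, put $V_{H+1}=0$ and compute, for $h=H,\dots,1$,
$$Q_h(s,a)=\min\big\{H,\ r_h(s,a)+\mathrm{LCB}_{\mathcal B_{j,0}}(U_{h+1})+\mathrm{LCB}_{\mathcal B_{j,h}}(V_{h+1}-U_{h+1})\big\},$$
$$V_h(s)=\max\big\{U_h(s),\ \max_aQ_h(s,a)\big\}.$$
If $V_h(s)>U_h(s)$, set $\hat\pi_h(s)$ to a maximizing action. End the round with $U\leftarrow V$.
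4. Output $\hat\pi$.

The reference decomposition and monotone rounds follow Sidford et al. (2018) and Xie et al. (2021). We split whole sources because a logger makes the different steps of its own dataset dependent.

## 4 Theoretical Analysis

### 4.1 Lower Bounds

**Theorem 1 (Lower Bound).** *Let $H\ge8$, $S\ge4$, $A=2$, $0<\sigma\le1/H$, $C^\dagger\ge4$, $K\ge C^\dagger S$, $L\ge400\log(H/\delta)$ and $L^\dagger=\lceil L/5\rceil$. For every learner and each bound below, there is an instance satisfying Assumptions 1 and 2 on which the bound holds with probability at least $1/4$.*

*(a)* $\mathrm{Gap}(\hat\pi)\gtrsim\min\{H,\sqrt{C^\dagger H^3S/(LK)}\}$.

*(b)* $\mathrm{Gap}(\hat\pi)\gtrsim\min\{\sigma H^2,\sqrt{\sigma H^3/L}\}$.

*(c) For any integer $k\ge1$ with $S\ge c_kL^{6/k}$,*
$$\mathrm{Gap}(\hat\pi)\gtrsim_k\min\left\{\sigma H^2,\ \sigma H^2(\sigma HL)^{-\frac{k}{2k+1}},\ \sqrt{H^3/L}\right\}.$$

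Parts (b) and (c) hold however large $K$ is. In (b), a logger simply abandons an action after a rare, harmless outcome. In (c), the outcomes that inform the logger are mixed with decoys, so the learner cannot tell which decisions were informed. For $k=1$, the middle term of (c) equals $(\sigma^2H^5/L)^{1/3}$.

The published model of Shi et al. (2023) allows rows at the same step to be dependent. Under adaptive logging, that relaxation rules out consistency.

**Proposition 2.** *In the setting of Theorem 1, let $n\ge4/\sigma$ and allow a source's rows at the same step to be dependent. Then for every $L$ and every learner, some instance has $\mathrm{Gap}(\hat\pi)\gtrsim\sigma H^2$ with probability at least $1/4$.*

### 4.2 A Matching Upper Bound

**Theorem 3 (CapPEVI).** *Let Assumptions 1 and 2 hold, with any $\sigma\in[0,1]$ and $L^\dagger\ge cH\iota^2$. With probability at least $1-2\delta$, CapPEVI satisfies $\mathrm{Gap}(\hat\pi)\lesssim\iota^2(\mathcal E+\mathcal E^2)$, where*
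$$\mathcal E=\sqrt{\frac{C^\dagger H^3S}{L^\dagger K}}+\min\left\{\sigma H^2,\ \left(\frac{\sigma^2H^5}{L^\dagger}\right)^{1/3},\ \sqrt{\frac{H^3}{L^\dagger}}\right\}.$$

Under the hypotheses of both theorems, $\mathcal E$ is therefore the minimax rate up to logarithms whenever $\mathcal E\le1$ and $S\ge cL^6$.

For example, let $K$ be large and $\varepsilon\le\min\{1,c\sigma H^2\}$. Apart from an additive $\tilde O(H)$, the worst-case number of sources needed is
$$\tilde\Theta\big(\min\{\sigma^2H^5/\varepsilon^3,\ H^3/\varepsilon^2\}\big).$$
Adaptive logging thus multiplies the fixed-policy bound $\sigma^2H^4/\varepsilon^2$ by $H/\varepsilon$, until it reaches the cost of arbitrary perturbations. Beyond that point, keeping only each source's first draw at each triple is optimal.

## 5 Extension to Small State Spaces

With few states, the selection bias can be estimated. Fix a triple, and let $C_{l,t}\in\mathbb Z^S$ count the outcomes among $X_{l,1},\dots,X_{l,t}$. The rows are independent, and the logger's choice probabilities cancel in Bayes' rule (ignorability; Rubin, 1976). Given everything logged earlier, $X_{l,t+1}$ therefore has law $F(C_{l,t})$, where
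$$F_j(x)=\frac{\mathbb E\big[P_l(j)\prod_iP_l(i)^{x_i}\big]}{\mathbb E\big[\prod_iP_l(i)^{x_i}\big]}.\tag{1}$$
This function does not depend on the logger, and $F(0)=P$. We fit $F$ by a polynomial and read off its constant term.

Put
$$\ell=\log(2S\iota L/L^\dagger),\quad k=\lceil\sqrt{\iota/\ell}\rceil,\quad d=2k,\quad M=(S+1)^d,\quad \Lambda=(8SLKM)^{dM}.$$
The symbols $\kappa,\kappa_0,\kappa_1$ denote quantities $\exp(c\sqrt{\iota\ell})$ with sufficiently large constants $c$. Let $\mathcal F$ consist of all $S$-tuples of polynomials on $\mathbb R^S$ with degree at most $d$ and coefficients in $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$.

**Algorithm 2 (PolyPEVI).** The algorithm is given $L^\dagger$ and performs steps 1–3 at every triple.

1. Let $m$ be the smaller of $1+\lfloor1/(\sigma\kappa_0)\rfloor$ and the $L^\dagger$-th largest count $N_l$. Call $(l,t)$ a *design point* if $0\le t<N_l\wedge m$.
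2. Maximize $\prod q_{X_{l,t+1}}(C_{l,t})$ over $q\in\mathcal F$, with the product taken over design points. Require $q_j(C_{l,t})\ge0$ and $\sum_jq_j(C_{l,t})\le1+1/(LK)$ at each design point. Call the maximizer $\hat q$.
3. With $\eta^2=\kappa_1/(L^\dagger m)$, let $\mathcal P$ be the set of distributions $P'$ satisfying
$$|\hat q_j(0)-P'(j)|\le\eta\sqrt{P'(j)+\sigma}+\eta^2\quad\text{for all }j.$$
If $m=0$ or this set is empty, use the whole simplex.
4. Run value iteration with $Q_h(s,a)=r_h(s,a)+\min_{P'\in\mathcal P}P'V_{h+1}$, and output the greedy policy.

**Theorem 4 (PolyPEVI).** *Let Assumptions 1 and 2 hold, with $0<\sigma\le1/H$ and $L^\dagger\ge\kappa_0$. With probability at least $1-2\delta$,*
$$\mathrm{Gap}(\hat\pi)\le e^{c\sqrt{\iota\ell}}\left(\sqrt{\frac{C^\dagger H^3S}{L^\dagger K}}+\sqrt{\frac{\sigma H^3}{L^\dagger}}\right).$$

To compare the theorems, fix $H$ and $\delta<1/8$ in the setting of Theorem 1. Let $\sigma=L^{-\alpha}$ with $0<\alpha<1$, and let $K$ be polynomial in $L$ with $n\ge1/\sigma$. If $S=L^{o(1)}$, Theorems 1(b) and 4 show that the minimax gap is $L^{-(1+\alpha)/2+o(1)}$. If $S\ge L^\gamma$ for any fixed $\gamma>0$, Theorem 1(c) with $k>6/\gamma$ shows that it is larger by a power of $L$.

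## 6 Conclusions

Adaptive logging adds a selection cost to the sample and source uncertainties, and this cost changes the rate. We determined it for large and for subpolynomial state spaces. The exact exponent for intermediate $S=L^\gamma$ remains open, as do a polynomial-time version of PolyPEVI and adaptation to unknown $\sigma$. Our lower bounds use the tuple model of the original paper, while the upper bounds also cover trajectories.

## References

Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Biswas, A. & Zhu, R. (2026). Adaptive budgeted sampling for off-policy evaluation from multiple loggers. arXiv:2611.10095.

Carbery, A. & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

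Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Hoffman, E. B., Sen, P. K., & Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, 88.

Jin, Y., Yang, Z., & Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kirichenko, A. & Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

Li, G., Shi, L., Chen, Y., Chi, Y., & Wei, Y. (2022). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.

Madhow, S., Qiao, D., Yin, M., & Wang, Y.-X. (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

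Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*. arXiv:2306.08364.

Shin, J., Ramdas, A., & Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Sidford, A., Wang, M., Wu, X., Yang, L. F., & Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, T., Jiang, N., Wang, H., Xiong, C., & Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.

Xu, M., Xia, Z., Cai, T., Zhou, D., & Si, N. (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34.

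## A Lower Bound Analysis

Write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For distributions, this is subadditive over products and satisfies
$$\mathrm{TV}^2\le\mathrm{Hel}^2\le\sum\frac{(p-q)^2}{p+q}\le2\,\mathrm{Hel}^2.$$

### A.1 Reduction to One Triple

**Target MDP.** The states are a hub $s_1$, a plain state, a flag state, an absorbing dead state, and tag states described below. Let $I=\lfloor H/4\rfloor$. At step $2i-1$, for $i\le I$, the hub offers two actions.

- The *safe* action leads to the dead state with probability $1/H$, and otherwise to the plain state.
- The *risky* action has target death probability $1/H+\omega_i\Delta$, where $\omega_i\in\{\pm1\}$ and $\Delta\le1/H$.

All other transitions from live states lead to the hub. The reward is $1$ at the hub after step $2I$, and $0$ otherwise. Only the risky rows are perturbed.

**Loggers.** Each logger visits the triples in a fixed order and draws $\lceil n\rceil$ samples from each. This respects the budget, since $2S\lceil n\rceil\le K$. At a risky triple it may stop early, using only the draws at that triple. Suppose that each source, independently, has probability at least $0.24$ of not stopping at a given risky triple. By Hoeffding's inequality, Assumption 2 then fails with probability at most $He^{-L/400}\le\delta$.

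Draw the signs $\omega_i$ uniformly, and draw them and any further instance parameters independently across $i$.

**Lemma 5.** *Suppose that the data from each risky triple have laws under $\omega_i=\pm1$ within total variation $1/5$. Then some instance has $\mathrm{Gap}(\hat\pi)\ge H^2\Delta/160$ with probability at least $1/4$.*

*Proof.* Let $w_i$ be the probability that $\hat\pi$ assigns to the wrong action at step $2i-1$. Data from different triples are independent, so $\mathbb Ew_i\ge2/5$. Hence $\sum_iw_i\ge I/5$ with probability at least $1/4$. Telescoping the product of survival probabilities gives
$$\mathrm{Gap}(\hat\pi)\ge(H-2I)(1-2/H)^I\Delta\sum_iw_i\ge\frac{H\Delta}4\sum_iw_i.$$
Now use $I\ge H/8$ and average over instances. ∎

From now on, fix one risky triple with sign $\omega$, and put $u=\sigma/4$. In (b) and (c) we remove the limit of $\lceil n\rceil$ draws, which only helps the learner.

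### A.2 Proofs of Theorem 1(a), 1(b) and Proposition 2

**Part (a).** Use no perturbation and no early stopping, and send the remaining mass of the risky row to the plain state. The data have $\mathrm{Hel}^2\lesssim LnH\Delta^2$. Apply Lemma 5 with $\Delta=c\min\{1/H,(HLn)^{-1/2}\}$.

**Part (b).** Mark each source with probability $1/2$. An unmarked source has a risky row equal to the safe row. A marked source reaches the flag with probability $u$ and dies with probability $1/H+\omega v$, where $v\le u$. Assumption 1 holds, and $\Delta=v/2$.

The logger stops at the first flag, so unmarked sources never stop. Reveal the marks and stopping times, whose laws do not depend on $\omega$. A marked source makes $1/u$ draws on average, and each contributes $O(Hv^2)$ to $\mathrm{Hel}^2$. Thus the data have $\mathrm{Hel}^2\lesssim LHv^2/u$. Take $v=c\min\{u,\sqrt{u/(HL)}\}$. ∎

**Proposition 2.** Modify (b) by taking $v=u$ and removing the flag from the risky rows. Instead, *unmarked* sources reach the flag with probability $u$ under the *safe* action, at the expense of the plain state. A logger samples the safe triple first, and samples the risky triple only if it saw a flag. Since $n\ge1/u$, this happens with probability at least $(1-1/e)/2>0.24$. No marked risky row is ever sampled, so the law of the data does not depend on $\omega$. Lemma 5 applies, with the two triples treated as one block and $\Delta=u/2$. ∎

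### A.3 Proof of Theorem 1(c)

**Parameters.** Set
$$\tau_0=\tfrac12\min\{1,(\sigma HL)^{-1/(2k+1)}\},\qquad\tau=\max\{\sigma,\tau_0\},\qquad\lambda=u/\tau,\qquad\beta=\tau^k.$$
Then $\lambda\le1/4$ and $\beta\le1/2$. Let $D=\lceil\max\{(10^4L^3)^{1/k},\tau^{-3}\}\rceil$. The tag states are $(e,j,z)\in[k]\times[D]\times[D]$, and we call $e$ the *slot*. Since $\sigma H\le1$, we have $1/\tau\le2L^{1/(2k+1)}$. Thus $kD^2+4\le c_kL^{6/k}$ states suffice.

**Source distribution.** A *codeword* is a map $\phi:[k]\times[D]\to[D]$. It *matches* the tag $(e,j,z)$ if $\phi(e,j)=z$. The instance contains a codebook with $50L^2$ codewords of each sign $\pm1$, all drawn independently and uniformly.

A source is marked with probability $1/2$. Every source emits a tag with probability $\lambda$, with $(e,j)$ uniform.

- An unmarked source has uniform $z$, never reaches the flag, and dies with probability $1/H$.
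- A marked source has a sign $\theta\in\{\pm1\}$ with law $(1+\beta\omega\theta)/2$, and a uniformly chosen codeword $\phi$ of that sign. Its tag matches $\phi$ with probability $\tau$. Otherwise $z$ is uniform over the other $D-1$ values. It reaches the flag with probability $u$ and dies with probability $1/H+\theta v$, where $v\le u$.

The remaining mass goes to the plain state. Any two rows are within total variation $\lambda\tau+u+2v\le\sigma$, so Assumption 1 holds. For every codebook, $\Delta=\beta v/2$.

**Logger.** Let $T_1$ be the first time that all $k$ slots have appeared. At time $T_1$, the logger considers the first tag from each slot. If exactly one codeword matches all $k$ of these tags, it stops precisely when that codeword has sign $\omega$. Otherwise it stops with probability $1/2$. If it continues, it stops at the next flag, at time $T_2$.

For every codebook, the $k$ tags of an unmarked source match some codeword with probability at most $100L^2D^{-k}\le1/100$. Each source therefore continues forever with probability at least $0.24$, as required.

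**Step 1: removing the codebook.** Consider an ideal experiment in which each marked source receives a fresh uniform codeword. Each logger tests only its own source's codeword, and the logger of an unmarked source always tosses a coin.

Average the real experiment over the codebook. The two experiments can be coupled to agree unless two sources choose the same codebook entry, or some source's $k$ tags match an entry other than its own. These events have total probability at most
$$\frac{L^2/2}{50L^2}+L\cdot100L^2D^{-k}\le\frac1{50}.$$
It thus suffices to make the ideal laws under $\omega=\pm1$ differ by at most $1/10$ in total variation. Ideal sources are independent, and unmarked ones carry no information about $\omega$. We reveal the marks and consider one marked source.

**Step 2: the information in one source.** Reveal its *skeleton*: the sequence of draws up to $T_2$, with plain and dead outcomes replaced by blanks. We do so even if the logger stopped at $T_1$. The codeword and skeleton are jointly independent of $(\theta,\omega)$.

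Let $\psi$ be the conditional probability, given the skeleton, that all $k$ first tags match $\phi$. Put $\chi=1$ if the logger stops at $T_1$, and $\chi=-1$ otherwise. Given the skeleton,
$$\Pr(\theta,\chi)=\tfrac14(1+\beta\omega\theta)(1+\psi\omega\theta\chi).$$
Let $R_\theta$ be the law of the observed contents of the blanks. It is a product of at most $T_1$ Bernoulli laws if $\chi=1$, and of at most $T_2$ otherwise. Each factor contributes $O(Hv^2)$ to $\mathrm{Hel}^2(R_+,R_-)$. The joint mass function of $\chi$ and these contents is
$$\tfrac14\big[(1+\beta\psi\chi)(R_++R_-)+\omega(\beta+\psi\chi)(R_+-R_-)\big].$$
Since $1+\beta\psi\chi\ge1/2$, one source contributes
$$\mathrm{Hel}^2\lesssim Hv^2\,\mathbb E\big[(\beta+\psi)^2T_1+(\beta-\psi)^2T_2\big]\lesssim Hv^2\,\mathbb E\big[\beta^2T_1+(\psi-\beta)^2T_2\big].\tag{2}$$
The waiting time for the slots satisfies $\mathbb ET_1\le k^2/\lambda=k^2\tau/u$.

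**Step 3: the skeleton barely reveals a match.** Let $\mathcal T$ be the skeleton with the third coordinate of each tag erased. It determines $T_2$, and $\mathbb E[\psi\mid\mathcal T]=\beta$. Call a slot *exposed* if the pair $(e,j)$ of its first tag occurs again by time $T_2$. Let $Y$ be the number of exposed slots.

Reveal in addition whether the first tag of each exposed slot matches $\phi$. In an unexposed slot, $\phi(e,j)$ is uniform and used only once, so the match indicator is independent of everything revealed. The refined conditional probability of a full match is therefore
$$\tau^{k-Y}\,\mathbb 1\{\text{all exposed first tags match}\}.$$
Jensen's inequality gives $\mathbb E[(\psi-\beta)^2\mid\mathcal T]\le\beta^2(\tau^{-Y}-1)$.

Let $Z$ be the number of tags by time $T_2$. Condition only on the positions of flags and tags, and on the slots of the tags. The slots are then exposed independently, each with probability at most $Z/D$. Hence
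$$\mathbb E[(\psi-\beta)^2T_2]\le\beta^2\,\mathbb E\left[\left(\Big(1+\frac{Z}{D\tau}\Big)^k-1\right)T_2\right].$$
Each of $T_2$ and $Z$ is at most a sum of $k+1$ geometric variables: one for each new slot and one for the flag. Their success probabilities are $\gtrsim_ku$ and $\gtrsim_k\tau$, respectively. So $uT_2$ and $\tau Z$ have moments of order up to $2k$ bounded by $c_k$. Expanding the power, and using Cauchy–Schwarz and $D\ge\tau^{-3}$, gives
$$\mathbb E[(\psi-\beta)^2T_2]\lesssim_k\frac{\beta^2}{D\tau^2u}\le\frac{\beta^2\tau}{u}.$$

**Step 4: conclusion.** By (2), the ideal data have $\mathrm{Hel}^2\lesssim_kLHv^2\tau^{2k+1}/u$. This is at most $1/100$ for
$$v=c_k\min\Big\{u,\sqrt{u/(HL\tau^{2k+1})}\Big\}$$
with $c_k$ small. Since $\sigma HL\tau_0^{2k+1}\le1$,
$$\Delta\gtrsim_k\min\Big\{\sigma\tau^k,\sqrt{\sigma/(HL\tau)}\Big\}\ge\min\big\{\sigma\tau_0^k,\ (HL)^{-1/2}\big\}.$$
Lemma 5 completes the proof. ∎

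## B Upper Bound Analysis: Overview

Let $\mathbb E^*$ denote expectation along $\pi^*$ in the target. Inside it, $P$ and $\mathrm{Var}$ refer to the triple $(s_h,\pi_h^*(s_h),h)$. Below, "with high probability" means with failure probability at most $e^{-c\iota}$ for a sufficiently large $c$. This permits union bounds over triples, sources, caps, scales and rounds, with total failure probability at most $\delta$.

Both analyses use the following form of the total variance argument (Azar et al., 2013).

**Lemma 6.** *Suppose that $0\le V_h\le V_h^*$, $V_{H+1}=0$, and*
$$V_h(s)\ge(r_h+\mathbb P_hV_{h+1})(s,\pi^*_h(s))-e_h(s)$$
*with $e_h\ge0$. Let $G=\sum_h\mathbb E^*e_h$. Then $V_1^*(s_1)-V_1(s_1)\le G$, and*
$$\sum_h\mathbb E^*\mathrm{Var}(V^*_{h+1}-V_{h+1})\le2HG,\qquad\sum_h\mathbb E^*\mathrm{Var}(V_{h+1})\le4H^2+4HG.$$

*Proof.* The difference $Z_h=V_h^*-V_h\in[0,H]$ satisfies $Z_h\le PZ_{h+1}+e_h$, which gives the first claim. Shifting the index,
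$$\sum_h\mathbb E^*\mathrm{Var}(Z_{h+1})\le\sum_h\mathbb E^*\big[Z_h^2-(PZ_{h+1})^2\big]\le2HG.$$
The case $V=0$, $e_h=1$ gives $\sum_h\mathbb E^*\mathrm{Var}(V^*_{h+1})\le2H^2$. The last claim follows from $V=V^*-Z$. ∎

## C The CapPEVI Algorithm

### C.1 Good Event

Fix a triple, a batch and a cap $m$. Put $n_l=N_l\wedge m$ and $\xi=\iota/W+b(m)$.

**Lemma 7.** *For a fixed $\varphi:\mathcal S\to[0,1]$, with high probability,*
$$\Big|\sum_ln_l(P_l-P)\varphi\Big|\lesssim\min\{\sigma,\sigma^2m\}\,W+\iota.$$

*Proof.* The bound $\sigma W$ always holds, so assume $\sigma m\le1$. Let $\mu_l(P')$ be the expectation of $n_l$ when this row is set to $P'$ and all other rows are drawn as usual. By independence of the rows, $\mathbb E[n_l\mid P_l]=\mu_l(P_l)$.

Couple the runs with rows $P_l$ and $P$ until their first differing draw. Such a draw occurs among the first $m$ draws at this triple with probability at most $\sigma\mu_l(P_l)$. Otherwise the capped counts agree. Thus $|\mu_l(P_l)-\mu_l(P)|\le\sigma m\,\mu_l(P_l)$. Since $\mathbb EP_l=P$,
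$$\big|\mathbb E[n_l(P_l-P)\varphi]\big|=\big|\mathbb E[(\mu_l(P_l)-\mu_l(P))(P_l-P)\varphi]\big|\le\sigma^2m\,\mathbb En_l.$$

For either choice of sign, let $Z_l=\pm n_l(P_l-P)\varphi-3\sigma^2mn_l$. Then
$$|Z_l|\le4\sigma n_l\le4,\qquad\mathbb EZ_l\le-2\sigma^2m\,\mathbb En_l,\qquad\mathbb EZ_l^2\le16\sigma^2m\,\mathbb En_l.$$
It follows that $\mathbb Ee^{Z_l/8}\le1+\mathbb EZ_l/8+\mathbb EZ_l^2/64\le1$. The sources are independent, so Markov's inequality gives $\sum_lZ_l\le c\iota$ with high probability. ∎

**Lemma 8.** *For a fixed $f:\mathcal S\to[0,H]$, with high probability, if $W>0$ then*
$$|\hat P^mf-Pf|\le\Gamma^m(f)\lesssim\sqrt{\mathrm{Var}(f)\iota/W}+H\xi.$$

*Proof.* We use Freedman's (1975) inequality with a union bound over dyadic variance levels. It says that a martingale with at most $LK$ nonzero increments, each bounded by $H$, and predictable variation $Y$ is $O(\sqrt{Y\iota}+H\iota)$ with high probability.

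Let $m\ge2$ and $g=(f-Pf)^2$. Given all source MDPs, $\sum_l\sum_{t\le n_l}(f(X_{l,t})-P_lf)$ is such a martingale. Its predictable variation is at most $\sum_ln_lP_lg$, which is at most $W(\mathrm{Var}(f)+cH^2\xi)$ by Lemma 7. Applying Lemma 7 also to $f/H$, and using $\iota/W\le\xi$, gives
$$|\hat P^mf-Pf|\lesssim\sqrt{\mathrm{Var}(f)\iota/W}+H\xi.\tag{3}$$
For $m=1$, each retained draw has law $P$ given the earlier logs, by (1). Freedman's inequality then gives (3) directly.

Applying (3) to $g/H$, with $\mathrm{Var}(g)\le H^2\mathrm{Var}(f)$, yields
$$|\hat P^mg-\mathrm{Var}(f)|\le\tfrac12\mathrm{Var}(f)+cH^2\xi.$$
Also $(\hat P^mf-Pf)^2\lesssim H^2\xi$, by (3) if $\xi\le1$ and trivially otherwise. Since $\mathrm{Var}_{\hat P^m}(f)=\hat P^mg-(\hat P^mf-Pf)^2$, we obtain
$$\mathrm{Var}_{\hat P^m}(f)+H^2\xi\asymp\mathrm{Var}(f)+H^2\xi.$$
Replacing one variance by the other thus changes the right side of (3) by at most a constant factor. ∎

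### C.2 Suboptimality Gap

*Proof of Theorem 3.* Given the assignment to batches, each function passed to $\mathrm{LCB}_{\mathcal B}$ is computed from other batches. Lemma 8 therefore applies to every call.

Induction over rounds and steps gives $V\ge U$ and
$$V_h(s)\le(r_h+\mathbb P_hV_{h+1})(s,\hat\pi_h(s)).$$
Indeed, for an updated action this follows from the confidence bounds. For a retained action it follows from the previous round and $U_{h+1}\le V_{h+1}$. Hence $V\le V^{\hat\pi}\le V^*$, and the truncation at $H$ is inactive.

In round $j$, let $e_h(s)=(r_h+\mathbb P_hV_{h+1}-Q_h)(s,\pi_h^*(s))\ge0$ and $G_j=\sum_h\mathbb E^*e_h$. Lemma 6 applies with $G_j$. It also applies to the initial $U=0$ with $G_0=H$.

Fix $m\in[K]$ and put $w_h(s)=L^\dagger\min\{m,n_h(s)\}/J$. The assignment is independent of the data. Assumption 2, the condition $L^\dagger\ge cH\iota^2$ and a Chernoff bound therefore give $W\ge w_h(s)/4$ in $\mathcal B_{j,0}$ and $W\ge w_h(s)/(4H)$ in $\mathcal B_{j,h}$. So, whenever $d_h^*(s)>0$,
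$$e_h\lesssim\sqrt{\frac{\mathrm{Var}(U_{h+1})\iota}{w_h}}+\sqrt{\frac{H\,\mathrm{Var}(V_{h+1}-U_{h+1})\iota}{w_h}}+\frac{H^2\iota}{w_h}+Hb(m).$$

Define $x^2=H^3\iota J(1/m+2/n)/L^\dagger$. Since $\mathbb E^*[1/n_h]\le2/n$, we have $\sum_h\mathbb E^*[\iota/w_h]\le x^2/H^2$. By Lemma 6, the two variances above sum to at most $4H^2+4HG_{j-1}$ and $4H(G_j+G_{j-1})$, respectively. Cauchy–Schwarz gives
$$G_j\lesssim x+x\sqrt{G_j+G_{j-1}}+x^2+H^2b(m).$$
Using $cx\sqrt y\le y/3+c'x^2$ and rearranging,
$$G_j\le\tfrac12G_{j-1}+c\big(x+x^2+H^2b(m)\big).$$
As $2^{-J}H\le1/(LK)\le x^2$, we conclude that $\mathrm{Gap}(\hat\pi)\le G_J\lesssim x+x^2+H^2b(m)$.

The choices $m=K$, $m=\min\{K,\lceil(\sigma^4HL^\dagger)^{-1/3}\rceil\}$ and $m=1$ give the three terms of the minimum. When $m=K$, the term $1/m$ is absorbed by $1/n$. ∎

## D The PolyPEVI Algorithm

### D.1 A Property of Polynomials in Counts

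A logger can hide a large share of the count vectors. The next lemma shows that the remaining ones still determine the value of a polynomial at the origin. It plays the role of the inequality of Carbery & Wright (2001), but allows outcomes of arbitrarily small probability.

Let $\nu_m$ be the law of the count vector of $T$ independent draws from $P$, where $T$ is uniform on $\{0,\dots,m-1\}$.

**Lemma 9.** *Let $p\in(0,1]$, $R=S(24d^3/p^2)^2$ and $m_i=\lceil mR^{i-d}\rceil$ for $0\le i\le d$. Suppose that a polynomial $q$ of degree at most $d$ satisfies $\nu_{m_i}\{|q|\le\epsilon\}\ge p$ for every $i$. Then $|q(0)|\le e^7\epsilon$.*

*Proof.* **Short shifts are nearly invisible.** Let $C_t$ count $t$ draws from $P$, and let $v$ count $t'\le m$ further draws. By telescoping entropies, the mutual information satisfies
$$I(v;C_t+v)=\sum_{i=t+1}^{t+t'}I(X_i;C_i)=\sum_{i=t+1}^{t+t'}\mathbb E\,\mathrm{KL}(C_i/i\,\|\,P)\le\frac{St'}{t+1}.$$
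Here we used that $X_i$ has law $C_i/i$ given $C_i$, and that $\mathbb E\chi^2(C_i/i\,\|\,P)\le S/i$. Apply Pinsker's inequality and average over $t<m$. Shifting the uniform time by $t'$ costs a further $t'/m$, so
$$\mathbb E_v\mathrm{TV}(\nu_m,\nu_m+v)\le\sqrt{2St'/m}+t'/m\le3\sqrt{St'/m}.\tag{4}$$

Call $v$ *$i$-small* if $\mathrm{TV}(\nu_{m_i},\nu_{m_i}+v)\le p/(4d^2)$. For $i'<i$ we have $m_{i'}-1\le m_i/R$. By (4) and Markov's inequality, a vector drawn from $\nu_{m_{i'}}$ fails to be $i$-small with probability at most $p/(2d)$.

**Differences preserve smallness.** Write $\nabla_vg(x)=g(x+v)-g(x)$. For every polynomial $g$ of degree at most $d$, every $y\ge0$ and every finitely supported law $\nu$ on $\mathbb Z^S$,
$$\nu\{|\nabla_vg|\le2y\}\ge\nu\{|g|\le y\}-d\,\mathrm{TV}(\nu,\nu+v).\tag{5}$$
This is trivial for $v=0$. Otherwise, on each real line in direction $v$, the set $\{|g|\le y\}$ is a union of at most $d$ intervals. Each lattice line $x+\mathbb Zv$ thus contains at most $d$ points $x'$ with $|g(x')|\le y<|g(x'+v)|$. The largest mass on such a line is at most the sum of the positive increments of $\nu$ along it. Summed over all lines, these increments equal $\mathrm{TV}(\nu,\nu+v)$. This proves (5).

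**One degree is removed at each scale.** Let $q_i$ be the homogeneous part of $q$ of degree $i$, and let $q_{\le i}=q_0+\dots+q_i$. Put $\epsilon_d=\epsilon$ and $\epsilon_{i-1}=(1+2^i/i!)\epsilon_i$. Let $E_i$ be the set of $v$ that satisfy $|q(v)|\le\epsilon$ and are $j$-small for all $j>i$. Then $\nu_{m_i}(E_i)\ge p/2$.

We show by downward induction that $|q_{\le i}|\le\epsilon_i$ on $E_i$. This holds for $i=d$. Assume it for some $i\ge1$, and take $v\in E_{i-1}$. Since $v$ is $i$-small, $i$ applications of (5) give
$$\nu_{m_i}\{|\nabla_v^iq_{\le i}|\le2^i\epsilon_i\}\ge p/2-p/4>0.$$
But $\nabla_v^iq_{\le i}$ is the constant $i!\,q_i(v)$. Hence $|q_i(v)|\le2^i\epsilon_i/i!$. As $E_{i-1}\subseteq E_i$, it follows that $|q_{\le i-1}(v)|\le\epsilon_{i-1}$.

Finally, $E_0$ is nonempty, so $|q(0)|\le\epsilon_0\le\exp(e^2-1)\,\epsilon\le e^7\epsilon$. ∎

### D.2 Good Event

Fix a triple and $m\in[K]$ with $\sigma(m-1)\le1/\kappa_0$. As in Madhow et al. (2023), regard each source's draws as the initial part of an infinite tape of independent draws from $P_l$. This defines $C_{l,t}$ for all $t$.

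Put $\gamma=1/(SLK)$ and $p=L^\dagger/(4L)$. Since $\ell\le2\iota$, each of $M$, $R^d$, $e^{c\iota/k}$ and $\log|\mathcal F|$ is at most $\kappa$.

**Lemma 10.** *There are a deterministic set $\mathcal G\ni0$ and an element $q^\circ\in\mathcal F$ such that $F_j\le q^\circ_j\le F_j+\gamma$ on $\mathcal G$ for every $j$. With high probability, $C_{l,t}\in\mathcal G$ for all $l$ and all $t<m$.*

*Proof.* For $m=1$, take $\mathcal G=\{0\}$ and round $P$ upward. Otherwise put $m'=m-1$ and $B=e^{c_1\iota/k}\ge4$, with $c_1$ large. Choose $\kappa_0\ge c_2S^2B^2\iota$, with $c_2$ large.

Call $j$ *frequent* if $P(j)\ge1/(m'SB)$, and *rare* otherwise. Frequent states satisfy $\sigma\le P(j)/2$. Let $\mathcal G$ consist of the count vectors $x$ that have positive probability and satisfy three conditions:

- the total count is at most $m'$;
- the rare coordinates sum to at most $k$;
- $x_j\le4m'P(j)+c\iota$ for every frequent $j$.

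Given $P_l$, the expected rare count in $m'$ draws is at most $1/B+\sigma m'\le2/B$. The rare count therefore exceeds $k$ with probability at most $(2/B)^{k+1}\le e^{-c_1\iota/2}$. A Chernoff bound handles the frequent counts. Counts increase with $t$, so the probability claim follows.

Write $y$ for the rare coordinates of $x\in\mathcal G$. Let $\mathbb E_y$ denote expectation over $P_l$ after reweighting by $\prod_{i\text{ rare}}P_l(i)^{y_i}$ and normalizing. Then
$$F_j(x)=\frac{\mathbb E_y[P_l(j)e^{\Phi}]}{\mathbb E_y[e^{\Phi}]},\qquad\Phi=\sum_{i\text{ frequent}}x_i\log\frac{P_l(i)}{P(i)}.$$
Each logarithm is at most $2\sigma/P(i)$ in absolute value. Hence $|\Phi|\le2S\sigma m'(4+c\iota SB)\le1/(2B)$.

Replace $\Phi$ by $\zeta\Phi$. The ratio is analytic on the complex disc $|\zeta|\le B$ and is bounded there by $e^{1/2}/(2-e^{1/2})<5$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $10B^{-k-1}\le\gamma/4$ at $\zeta=1$. For fixed $y$, this approximation is a polynomial of degree at most $k$ in the frequent coordinates.

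On the nonnegative integer vectors with sum at most $k$, the indicator of any one vector $y$ is a polynomial of degree at most $k$. Multiply each approximation by its indicator, sum over $y$, and add $\gamma/2$. The result has degree at most $d$ and lies in $[F_j+\gamma/4,\ F_j+3\gamma/4]$ on $\mathcal G$.

It remains to control the coefficients. Choose a maximal set of monomials of degree at most $d$ that are linearly independent on $\mathcal G$. There are at most $M$ of them. Their evaluation matrix has an invertible square submatrix of full column size, with integer entries at most $K^d$. By Cramer's rule, the same function on $\mathcal G$ has a representation with coefficients at most $2\,M!\,K^{dM}\le\Lambda$. Rounding them to $\Lambda^{-1}\mathbb Z$ changes its values by at most $MK^d/\Lambda\le\gamma/4$. ∎

**Lemma 11.** *With high probability, if at least $L^\dagger$ sources have $N_l\ge m$, then the set $\mathcal P$ computed with cap $m$ contains $P$.*

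*Proof.* **The fit is accurate at most design points.** We use the standard likelihood argument (e.g., Zhang, 2006). For $q\in\mathcal F$, write $\mathrm{Hel}^2_{l,t}(q)=\mathrm{Hel}^2(q(C_{l,t}),F(C_{l,t}))$. Multiply, over the design points in logging order, the factors
$$\sqrt{\frac{q_{X_{l,t+1}}(C_{l,t})}{F_{X_{l,t+1}}(C_{l,t})}}\ \exp\Big(\frac12\mathrm{Hel}^2_{l,t}(q)-\frac1{2LK}\Big),$$
using zero wherever $q$ violates a constraint. At a feasible point,
$$\sum_j\sqrt{q_jF_j}\le1+\frac1{2LK}-\frac12\mathrm{Hel}^2_{l,t}(q).$$
By (1), the product is therefore a nonnegative supermartingale.

On the event of Lemma 10, $q^\circ$ is feasible, so the likelihood of $\hat q$ is at least that of $F$. There are at most $LK$ design points. Markov's inequality and a union bound over $\mathcal F$ give
$$\sum_{l,t}\mathrm{Hel}^2_{l,t}(\hat q)\le\Xi:=2\log|\mathcal F|+c\iota.$$

Let $\eta_0^2=2\Xi/(L^\dagger m_0)\ge\gamma$. All but at most $L^\dagger m_0/2$ design points have $\mathrm{Hel}^2_{l,t}(\hat q)\le\eta_0^2$. Since $F_j\le P(j)+\sigma$, at these points
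$$|\hat q_j-q_j^\circ|\le\epsilon^{(j)}:=2\eta_0\sqrt{P(j)+\sigma}+2\eta_0^2.\tag{6}$$
For each $i$, at least $L^\dagger m_i$ design points have $t<m_i$. Thus (6) holds on a fraction at least $2p$ of all $Lm_i$ tape positions $(l,t)$ with $t<m_i$.

**Passing from the tapes to $\nu_{m_i}$.** A class of sets with VC dimension $V$ has expected uniform deviation at most $c\sqrt{V/L}$ on $L$ i.i.d. samples (Vershynin, 2018, Theorem 8.3.23). The sets $\{|q|\le\epsilon\}$, with $q$ of degree at most $d$, are intersections of two halfspaces in at most $M$ monomials. Their VC dimension is therefore $O(M)$.

The tapes are i.i.d. Apply the bound to $C_{l,T_l}$, where the $T_l$ are independent and uniform on $\{0,\dots,m_i-1\}$. Jensen's inequality transfers it to the averages over $t<m_i$. McDiarmid's inequality then bounds the uniform deviation of those averages, with high probability, by
$$c\sqrt{(M+\iota)/L}\le p/2,$$
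where we used $L\ge\kappa_0$. Moreover, the law of $C_{l,T_l}$ is within total variation $\sigma(m-1)\le p/2$ of $\nu_{m_i}$.

Consequently (6) holds with $\nu_{m_i}$-probability at least $p$, for every $i$. Lemma 9 gives $|\hat q_j(0)-P(j)|\le e^7\epsilon^{(j)}+\gamma$. Since $m_0\ge mR^{-d}$, we have $\eta_0^2\le\kappa/(L^\dagger m)$. Hence $P\in\mathcal P$ for a sufficiently large $\kappa_1$. ∎

### D.3 Suboptimality Gap

*Proof of Theorem 4.* Take a union bound in Lemma 11 over triples and caps. Every set $\mathcal P$ then contains its target row, so $0\le V\le V^{\hat\pi}\le V^*$.

For $P'\in\mathcal P$, the defining inequalities and the AM–GM inequality give
$$|P'(j)-P(j)|\le4\eta\sqrt{P(j)+\sigma}+5\eta^2.$$
Center $V_{h+1}$ at its mean and use $H\sqrt\sigma\le\sqrt H$. The Bellman slack then satisfies
$$e_h:=\max_{P'\in\mathcal P}(P-P')V_{h+1}\lesssim S\Big(\eta\sqrt{\mathrm{Var}(V_{h+1})}+\eta\sqrt H+H\eta^2\Big).$$

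Under Assumption 2, the cap at an optimal triple obeys $1/m\le\sigma\kappa_0+1/n_h(s)$. Hence
$$\mathbb E^*\eta^2\le\rho^2:=\kappa(\sigma+1/n)/L^\dagger.$$
Put $x=SH^{3/2}\rho$. Lemma 6 and Cauchy–Schwarz give $G\lesssim x+x\sqrt{G/H}+x^2/H$, so $G\lesssim x+x^2/H$. It follows that $\mathrm{Gap}(\hat\pi)\le\min\{H,G\}\lesssim x$. Absorbing $S$ into $\kappa$ and substituting $n=K/(C^\dagger S)$ completes the proof. ∎
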